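\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand\norm[1]{\lVert #1 \rVert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{defini}{Definition}
\newtheorem{assump}{Assumption}

\title{The Optimality of Finite-Averaging AIMD for Distributed Heterogeneous Resource Allocations: Sharp Rates and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents can share several divisible resources using one-bit capacity signals and the randomized additive-increase and multiplicative-decrease (AIMD) algorithm. When the back-off probabilities depend on averages over the last $T$ capacity events, Markov models of the algorithm have a unique invariant measure. Alam, Wirth, Yu and Shorten inferred that the allocations are near-optimal for large $T$. We show that this can fail: for two agents with smooth, strongly convex costs, the invariant measure gives exponentially small mass to a fixed neighborhood of the optimum. We then prove near-optimality for general strictly convex costs after a simple change of the back-off rule, and for the original rule when the costs are separable or weakly coupled. For strongly convex costs, the averages have Gaussian concentration at the optimum, and the expected excess cost is $O(1/T)$ after $O(T\log T)$ events. The order $1/T$ is sharp. These bounds hold for any number of resources and need no synchronization.
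\end{abstract}

\section{Introduction}
We consider agents who share several capacity-constrained resources and wish to minimize the sum of their private costs. The algorithm of \cite{Syed2018} addresses this problem without communication between the agents. It builds on AIMD \cite{Chiu1989}: demands grow linearly until a resource is exhausted, a one-bit signal is broadcast, and each agent backs off with a probability computed from its cost and its average allocations.

The theory depends on how these averages are formed. For averages over the entire past, convergence to the optimum is treated in \cite{Wirth2019} for one resource and in \cite{Alam2021} for several. For averages over a window of $T$ events, \cite{Wirth2019} proves unique ergodicity for one resource. The main theorem of Alam, Wirth, Yu and Shorten \cite{Alam2020} states unique ergodicity for a Markov model of two coupled resources, and they conclude, without further proof, that large windows give near-optimal allocations with high probability. Ferraro et al.\ \cite{Ferraro2022} pointed out errors in that analysis and proved unique ergodicity after forcing the resources to synchronize. To our knowledge, no previous result bounds the distance between the finite-window invariant measure and the optimum, even for one resource.

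Our contribution is to locate the invariant measure. Theorem~\ref{th:main} adds to unique ergodicity a finite-time concentration bound at the optimum and a matching lower bound. For smooth, strongly convex costs it also places the ergodic limit within $O(1/T)$ of the optimum. The finite-time bounds cover the models of \cite{Alam2020} and \cite{Ferraro2022}, as well as the unsynchronized algorithm. For general costs we replace the marginal cost in the back-off rule by its exponential. Theorem~\ref{th:counter} shows that the original rule does not suffice: the near-optimality claim of \cite{Alam2020} is false in general. Our Lyapunov functional combines an entropy correction, familiar from stochastic fictitious play \cite{Hofbauer2002}, with a Lyapunov--Krasovskii sum over the window. We control the noise by the Poisson-equation method \cite{Benveniste1990}. The counterexample compares entrance and exit probabilities in the spirit of \cite{Freidlin}.

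\section{Problem formulation}
There are $n\ge2$ agents and $m\ge1$ resources. We choose units so that every capacity equals one.

\subsection{Notation and assumptions}
Let $\Sigma$ be the standard simplex in $\mathbb R^n$ and let $X=\Sigma^m$. For $y\in X$, the entry $y_i^j$ is the share of agent $i$ in resource $j$. We write $y^j=(y^j_i)_i$ and $y_i=(y_i^j)_j$. The norm $\norm\cdot$ is Euclidean, and $\log$ and the product $\circ$ act entrywise. Let $\mathbf e=(1,\dots,1)^\top$ and $\Pi=I-\mathbf e\mathbf e^\top/n$. On $\mathbb R^{nm}$, the projection $\Pi$ acts on each resource separately.

\begin{prob}[Optimization problem]\label{prob}
Minimize $F(y)=\sum_{i=1}^n f_i(y_i)$ over $y\in X$.
\end{prob}

\begin{assump}[Cost functions]
Each $f_i$ is strictly convex on $[0,1]^m$ and has a Lipschitz gradient. The solution $x^*$ of Problem~\ref{prob} has positive entries.
\end{assump}

The costs are \emph{separable} if $f_i(y_i)=\sum_j f_{ij}(y_i^j)$, as is always the case for $m=1$. Positive constants $C,c$ may change from line to line. They may depend on the problem and the algorithm, but never on the window size $T$, the event index $k$, or the initial state.

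Let $y(k)\in X$ be the vector of window averages at event $k$. Our goals are
\begin{itemize}
\item[(i)] to bound $y(k)-x^*$ for all $k$ and $T$, and,
\item[(ii)] to decide whether the invariant measure and its mean approach $x^*$ as $T\to\infty$, and at what rate.
\end{itemize}

\section{Multi-resource allocation algorithm}
Each demand for resource $j$ grows at rate $\alpha^j>0$ until the demands sum to one. At this \emph{capacity event}, agent $i$ multiplies its demand by $\beta^j\in(0,1)$ with probability $\lambda_i^j$, independently of the other agents. The probability is a function of the averages over the last $T$ events of each resource. If nobody responds, the signal is repeated at once and counts as a new event, as in \cite{Alam2021}.

\begin{defini}[Admissible rule]
A rule is admissible if it is a Lipschitz map $\lambda:X\to[\lambda_{\min},\lambda_{\max}]^{nm}$ with $0<\lambda_{\min}\le\lambda_{\max}<1$.
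\end{defini}

All rules below are assumed admissible. The \emph{gradient rule} of \cite{Syed2018,Alam2020} is
\begin{equation}
\lambda_i^j(y)=\Gamma^j\,\frac{\partial_jf_i(y_i)}{y_i^j},
\end{equation}
extended continuously to the boundary. We also introduce the \emph{exponential rule}
\begin{equation}
\lambda_i^j(y)=\Gamma^j\,\frac{\exp(\partial_jf_i(y_i))}{\max\{y_i^j,\rho\}},
\end{equation}
where $\rho>0$ is smaller than every entry of $x^*$. It needs no additional communication during operation, and it is always admissible when the factors $\Gamma^j>0$ are small enough.

\section{AIMD matrices and the order of events}
Number the events of all resources together by $k=0,1,\dots$, and let $J(k)$ be the resource of event $k$. The state $\xi(k)$ lists, for each $j$, a window $x_0^j(k),\dots,x_{T-1}^j(k)\in\Sigma$, newest first. Its mean is $y^j(k)$. The partial averages used as the state in \cite{Alam2020} are an invertible linear image of $\xi(k)$.

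At event $k$, only the window of $j=J(k)$ changes. It loses its oldest entry and gains
\begin{equation}\label{eq:matrix}
x_0^j(k+1)=\big(I-(1-\beta^j)\Pi\operatorname{diag}(\mathbf b(k))\big)x_0^j(k),
\end{equation}
where $\mathbf b(k)\in\{0,1\}^n$ records who responds. The matrix in \eqref{eq:matrix} is the usual column stochastic AIMD matrix. Let $\F_k$ be the history before event $k$. Given $\F_k$ and $J(k)=j$, the responses are independent with probabilities $\lambda_i^j(\hat y(k))$. Here $\hat y(k)\in X$ is determined by $\F_k$ and $J(k)$, and satisfies $\norm{\hat y(k)-y(k)}\le C/T$. We have three schedules of events in mind.
\begin{itemize}
\item[(a)] \emph{Markov schedule.} Here $\hat y=y$ and $\Pp(J(k)=j\mid\F_k)=q_j(y(k))$, with positive Lipschitz functions $q_j$. This gives a chain with place-dependent probabilities of the form postulated in \cite{Alam2020}.
\item[(b)] \emph{Unsynchronized schedule.} Events occur in the order of real time, with ties broken by a fixed rule. The gap after an event $k$ of resource $j$ is $\Psi^j\,\mathbf b(k)^\top x_0^j(k)\le\Psi^j$, where $\Psi^j=(1-\beta^j)/(n\alpha^j)$. The first event occurs by time $\Psi^j$. The vector \eqref{eq:matrix} enters the agents' averages only when it is reached, so $\hat y$ lags behind $y$ by at most one entry per resource.
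\item[(c)] \emph{Synchronized schedule} \cite{Ferraro2022}. This is (b), except that after $T$ events a resource waits until all others have had $T$ events.
\end{itemize}

\begin{defini}[Fair schedule]
An interval of events is full if it contains at least $T$ events of every resource. A schedule is fair if there is an integer $L$ such that, with $N=LT$,
\[
\Pp\big([k,k+N)\text{ is not full}\mid\F_k\big)\le Ce^{-cT}\quad\text{for all $k$ and $T$}.
\]
\end{defini}

\begin{lem}[Fairness]
Schedules (a), (b) and (c) are fair.
\end{lem}
\begin{proof}
For (a), take $L\ge2/\min_{j,y}q_j(y)$ and use Azuma's inequality. For (c), take $L=2m$. In (b), all agents respond to any given event with conditional probability at least $\lambda_{\min}^n$. By Azuma's inequality, with probability at least $1-e^{-cT}$ some resource has at least $\lambda_{\min}^nLT/(2m)$ such events in the interval. They are at least $\min_j\Psi^j$ apart. For large $L$ the interval therefore lasts at least $(T+2)\max_j\Psi^j$, and so it is full.
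\end{proof}

We use the following form of the theorems in \cite{Barnsley1988,Elton1987}. Suppose that finitely many Lipschitz maps $U$ of a compact metric space are chosen with positive Lipschitz probabilities $p_U$, and that $\sum_Up_U(\xi)d(U\xi,U\xi')\le r\,d(\xi,\xi')$ for some $r<1$ and all $\xi,\xi'$. Then there is a unique invariant probability measure. From every initial state, the time average of any continuous function converges almost surely to its integral. This gives a short proof of the statement of \cite{Alam2020} for schedule (a).

\begin{propos}[Unique ergodicity]\label{prop:erg}
Under a Markov schedule, $\xi(k)$ has a unique invariant measure $\pi^T$. From every initial state, $\frac1K\sum_{k<K}\xi(k)\to\E_{\pi^T}\xi$ almost surely.
\end{propos}
\begin{proof}
Let $\theta=\lambda_{\min}^n\min_j(1-\beta^j)$ and $d=\sum_jd_j$, where $d_j=\sum_a(\theta/2)^a\norm{x_a^j-x_a'^j}_1$. Every AIMD matrix is non-expansive in $\norm\cdot_1$. The one with $\mathbf b=\mathbf e$ multiplies zero-sum vectors by $\beta^j$. Hence the expected value of $d_j$ after an event of resource $j$ is at most
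\[
(1-\theta)\norm{x_0^j-x_0'^j}_1+(\theta/2)d_j\le(1-\theta/2)d_j .
\]
We may thus take $r=1-(\theta/2)\min_{j,y}q_j(y)$.
\end{proof}

If the probabilities are frozen at $\lambda(y)$, the mean allocation is \cite{Wirth2019}
\[
P_i^j(y)=\frac{1/\lambda_i^j(y)}{\sum_l1/\lambda_l^j(y)} .
\]
The map $P$ is Lipschitz, with values in $X_0=\{y\in X:y_i^j\ge\lambda_{\min}/n\text{ for all }i,j\}$. At points with positive entries,
\begin{equation}\label{eq:log}
\Pi\log(y\circ\lambda(y))=\Pi(\log y-\log P(y)).
\end{equation}
For both rules, the Lagrange conditions give $x^*=P(x^*)\in X_0$.

Whenever the gradient rule is admissible, positivity of $x^*$ is automatic. Indeed, $P$ has a fixed point by Brouwer's theorem, and by \eqref{eq:log} this point satisfies the Lagrange conditions. In that case any $\rho<\lambda_{\min}/n$ can be used in the exponential rule.

\section{Convergence analysis}
Throughout this section the schedule is fair. We distinguish three cases.
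\begin{itemize}
\item[(A)] The exponential rule is used.
\item[(B)] The gradient rule is used, and the costs are separable.
\item[(C)] The gradient rule is used, and the costs are \emph{weakly coupled}. That is, $f_i=\tilde f_i+\chi\psi_i$, where the $\tilde f_i$ are strongly convex and as in (B), the functions $\partial_j\psi_i(y_i)/y_i^j$ are Lipschitz, and $|\chi|$ is small enough, independently of $T$.
\end{itemize}

\begin{defini}[Potential]
Let $Q$ be convex with Lipschitz gradient on $[\lambda_{\min}/n,1]^{nm}$, with $Q(x^*)=0$ and $\Pi\nabla Q(x^*)=0$. We call $Q$ a potential with defect $\varepsilon$ if
\begin{equation}\label{eq:pot}
\norm{\Pi\big(\log(y\circ\lambda(y))-\nabla Q(y)\big)}\le\varepsilon\norm{y-x^*}\quad\text{on }X_0 .
\end{equation}
It has growth $\sigma$ if $Q(y)\ge\sigma\norm{y-x^*}^2$ on $X_0$.
\end{defini}

\begin{lem}[Existence of potentials]\label{lem:pot}
In cases (A) and (B) there is a potential with defect zero and $F-F(x^*)\le CQ$ on $X_0$. In particular, it has positive growth if the costs are strongly convex. In case (C) there is a potential with defect $O(|\chi|)$ and positive growth. Its growth and the Lipschitz constants of $\nabla Q$ and $\lambda$ are uniform in $\chi$.
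\end{lem}
\begin{proof}
In case (A), take
\[
Q(y)=F(y)-F(x^*)+\sum_{i,j}\int_{\min\{y_i^j,\rho\}}^\rho\log(\rho/s)\,ds .
\]
In case (B), let $\mu^j$ be the common value of $f_{ij}'(x_i^{*j})$ and take
\[
Q(y)=\sum_{i,j}\int_{x_i^{*j}}^{y_i^j}\log\big(f_{ij}'(s)/\mu^j\big)\,ds .
\]
On $[\lambda_{\min}/n,1]$, admissibility keeps $f'_{ij}$ between positive constants. On $X_0$, the difference $F-F(x^*)$ is the same sum with integrands $f_{ij}'-\mu^j$. Corresponding integrands have equal signs and comparable sizes, which proves the inequality. This $Q$ is strongly convex if the costs are.

In case (C), let $\tilde\lambda$ and $\tilde Q$ belong to the costs $\tilde f_i$, and choose one $\lambda_{\min}$ for all small $\chi$. Then $Z=\log\lambda-\log\tilde\lambda$ has Lipschitz constant $O(|\chi|)$. Take $Q(y)=\tilde Q(y)-\tilde Q(x^*)+Z(x^*)^\top(y-x^*)$.
\end{proof}

The next lemma allows us to replace the entries of a window by their frozen means.

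\begin{lem}[Averaging]\label{lem:avg}
Fix $j$ and $k$, and let $S(l)=\sum_{k\le t<l,\,J(t)=j}\big(x_0^j(t+1)-P^j(y(t))\big)$. For all $r>0$,
\[
\Pp\Big(\max_{k\le l\le k+2N}\norm{S(l)}\ge rT\Bigm|\F_k\Big)\le Ce^{-cTr^2}.
\]
\end{lem}
\begin{proof}
Write $x(t)=x_0^j(t)$ and $\zeta(t)=x(t+1)-\E[x(t+1)\mid\F_t,J(t)]$. Let $G(t)$ be the restriction of $(1-\beta^j)\Pi\operatorname{diag}(\lambda^j(\hat y(t)))$ to $\mathbf e^\perp$. It is symmetric, with eigenvalues in $[(1-\beta^j)\lambda_{\min},1]$. Since $\lambda^j\circ P^j$ is a multiple of $\mathbf e$, equation \eqref{eq:matrix} gives
\begin{equation}\label{eq:poisson}
\mathbf 1_{\{J(t)=j\}}\big(x(t)-P^j(\hat y(t))\big)=G(t)^{-1}\big(x(t)-x(t+1)\big)+G(t)^{-1}\zeta(t).
\end{equation}
We have $\norm{G(t+1)^{-1}-G(t)^{-1}}\le C/T$. By summation by parts, the first term on the right contributes at most $C$ over $2N$ events. Replacing $x(t)$ by $x(t+1)$ and $\hat y$ by $y$ on the left also costs at most $C$. Therefore
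\begin{equation}\label{eq:mart}
\Big\lVert S(l)-\sum_{k\le t<l}G(t)^{-1}\zeta(t)\Big\rVert\le C\qquad(k\le l\le k+2N).
\end{equation}
The sum is a martingale with bounded increments, and the maximal form of Azuma's inequality applies.
\end{proof}

The \emph{shadow window} of resource $j$ at event $k$ consists of the last $T$ vectors $P^j(y(t))$ with $t<k$ and $J(t)=j$, padded initially with $x^{*j}$. Denote them by $p_a^j(k)$ and their mean by $z^j(k)$, so that $z(k)\in X_0$. With $H(p)=\sum_ip_i\log p_i$, define
\begin{equation}\label{eq:V}
V(k)=Q(z(k))+\sum_{j=1}^m\Big[\frac1T\sum_{a=0}^{T-1}H(p_a^j(k))-H(z^j(k))\Big].
\end{equation}
By convexity, $0\le Q(z(k))\le V(k)\le C$. The following estimate holds whichever resource has the event, and this is why synchronization is unnecessary.

\begin{lem}[Dissipation]\label{lem:diss}
Let $p^+$ and $p^-$ be the vectors that enter and leave the shadow window at event $k$, and let $d(k)=p^+-p^-$. Then
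\[
T\big(V(k+1)-V(k)\big)\le-\tfrac14\norm{d(k)}^2+C\big(\norm{y(k)-z(k)}+\tfrac1T\big)^2+2\varepsilon^2\norm{z(k)-x^*}^2 .
\]
\end{lem}
\begin{proof}
Let $j=J(k)$ and omit the argument $k$. The mean $z^j$ changes by $d/T$, and $\mathbf e^\top d=0$. Pinsker's inequality gives
\[
H(p^+)-H(p^-)=d^\top\log p^+-\sum_ip_i^-\log\frac{p_i^-}{p_i^+}\le d^\top\log p^+-\tfrac12\norm d^2 .
\]
Moreover, $d^\top\log p^+=-d^\top\log\lambda^j(y)$. As $\nabla Q$ is Lipschitz and $-H$ is concave,
\[
T\big(V(k+1)-V(k)\big)\le d^\top\big(\nabla_jQ(z)-\log z^j-\log\lambda^j(y)\big)-\tfrac12\norm d^2+\frac CT\norm d .
\]
By \eqref{eq:pot}, the first term is at most $(\varepsilon\norm{z-x^*}+C\norm{y-z})\norm d$. Now use $uv\le u^2+v^2/4$ with $v=\norm d$.
\end{proof}

For $k\ge2N$, let $\mathcal G_k$ be the event that $[k-2N,k-N)$ and $[k-N,k)$ are both full, and set
\[
w(k)=\frac1T+\max_{k-N\le l\le k}\norm{y(l)-z(l)}+\mathbf 1_{\mathcal G_k^c}.
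\]
On $\mathcal G_k$, each $T(y^j(l)-z^j(l))$ is a difference of two values of the sum $S$ started at $k-2N$. Since $w$ is bounded, Lemma~\ref{lem:avg} and fairness yield
\begin{equation}\label{eq:w}
\E\big[e^{cTw(k)^2}\mid\F_{k-2N}\big]\le C,\qquad \E\big[w(k)^2\mid\F_{k-2N}\big]\le C/T .
\end{equation}

\begin{lem}[Contraction]\label{lem:contr}
Let $k\ge2N$.
\begin{itemize}
\item[(i)] If $\varepsilon=0$, then $V(k)+cV(k)^2\le V(k-N)+Cw(k)^2$.
\item[(ii)] If $Q$ has growth $\sigma>0$ and $\varepsilon\le\varepsilon_0$, then $(1+c)V(k)\le V(k-N)+Cw(k)^2$.
\end{itemize}
Here $\varepsilon_0>0$ depends only on $\sigma,n,m,L,\lambda_{\min}$ and the Lipschitz constants of $\lambda$ and $\nabla Q$.
\end{lem}
\begin{proof}
For $z\in X_0$, convexity together with \eqref{eq:log} and \eqref{eq:pot} gives
\begin{equation}\label{eq:res1}
Q(z)\le\nabla Q(z)^\top(z-x^*)\le\big(C\norm{z-P(z)}+\varepsilon\norm{z-x^*}\big)\norm{z-x^*}.
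\end{equation}
If $Q$ has growth $\sigma>0$ and $\varepsilon\le\sigma/2$, it follows that
\begin{equation}\label{eq:res2}
\norm{z-x^*}\le C\norm{z-P(z)},\qquad Q(z)\le C\norm{z-P(z)}^2 .
\end{equation}

Outside $\mathcal G_k$ both claims hold because $V$ is bounded. On $\mathcal G_k$, write $w=w(k)$, $D=\frac1T\sum_{k-N\le t<k}\norm{d(t)}^2$ and $u=(D+w^2)^{1/2}\le C$. Lemma~\ref{lem:diss} gives
\begin{equation}\label{eq:block}
V(k)+D/4\le V(k-N)+Cw^2+2L\varepsilon^2\max_{k-N\le t<k}\norm{z(t)-x^*}^2 .
\end{equation}
For these $t$, the Cauchy--Schwarz inequality gives $\norm{z(t)-z(k)}\le\sqrt{LD}$, so $\norm{y(t)-z(k)}\le Cu$. Every $p_a^j(k)$ equals $P^j(y(t))$ for such a $t$, and hence lies within $Cu$ of $P^j(z(k))$. Thus $\norm{z(k)-P(z(k))}\le Cu$. The brackets in \eqref{eq:V} are at most $Cu^2$, since the Hessian of $H$ is bounded when all entries are at least $\lambda_{\min}/n$.

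In (i), inequality \eqref{eq:res1} now gives $V(k)^2\le C(D+w^2)$, which we combine with \eqref{eq:block}. In (ii), inequality \eqref{eq:res2} bounds both $V(k)$ and the maximum in \eqref{eq:block} by $C(D+w^2)$. For small $\varepsilon_0$ we obtain $V(k)+D/8\le V(k-N)+Cw^2$, and the claim follows.
\end{proof}

\begin{thm}[Near-optimality of finite averaging]\label{th:main}
Consider case (A), (B) or (C), a fair schedule, and any initial state.
\begin{itemize}
\item[(i)] For all $k,T\ge1$, we have $\E F(y(k))-F(x^*)\le C(T/k+T^{-1/2})$.
\end{itemize}
If the costs are strongly convex, the following also hold.
\begin{itemize}
\item[(ii)] For all $k$, $T$ and $r>0$,
\[
\Pp\big(\norm{y(k)-x^*}\ge Ce^{-ck/T}+r\big)\le Ce^{-cTr^2}.
\]
Consequently, $\E F(y(k))-F(x^*)\le C(e^{-ck/T}+1/T)$.
\item[(iii)] Almost surely, $\limsup_{K\to\infty}\frac1K\sum_{k<K}F(y(k))-F(x^*)\le C/T$.
\item[(iv)] For all large $T$ and all $k$, the average of $\E F(y(l))-F(x^*)$ over $k\le l\le k+2N$ is at least $c/T$.
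\item[(v)] Under a Markov schedule, $\pi^T(\norm{y-x^*}>r)\le Ce^{-cTr^2}$ and $\E_{\pi^T}F(y)-F(x^*)=\Theta(1/T)$. If $\lambda$ is $C^2$ near $x^*$, the ergodic limit $\bar y_T=\E_{\pi^T}y$ satisfies
\[
\norm{\bar y_T-x^*}\le C/T,\qquad F(\bar y_T)-F(x^*)\le C/T^2 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:pot}. For strongly convex costs, $F(y)-F(x^*)$ lies between two positive multiples of $\norm{y-x^*}^2$. In (i) and (ii) we may assume $k\ge2N$, and we put $b=\lfloor k/N\rfloor-1$.

(i) Case (C) follows from (ii). In the other cases let $v_a=\E V(k-(b-a)N)$ for $0\le a\le b$. Lemma~\ref{lem:contr}(i), Jensen's inequality and \eqref{eq:w} give $v_a+cv_a^2\le v_{a-1}+C/T$. For a large constant $M$, the sequence $M((a+1)^{-1}+T^{-1/2})$ satisfies the reverse inequality and dominates $v_0$. By induction it dominates every $v_a$. Finally, $F(y(k))-F(x^*)\le CV(k)+Cw(k)$.

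(ii) Iterating Lemma~\ref{lem:contr}(ii) gives, for a constant $\theta\in(0,1)$,
\begin{equation}\label{eq:iter}
\norm{y(k)-x^*}^2\le CV(k)+2w(k)^2\le C\theta^b+C\sum_{a=0}^{b-1}(1-\theta)\theta^aw(k-aN)^2 .
\end{equation}
Call the last sum $W$. Its weights add up to at most one, so convexity of the exponential and \eqref{eq:w} give $\E e^{cTW}\le C$. Apply Markov's inequality.

(iii) By \eqref{eq:iter}, it suffices to bound the long-run average of $w(k)^2$. This variable is bounded and $\F_k$-measurable. On each residue class modulo $2N$, apply \eqref{eq:w} and the strong law for bounded martingale differences.

(iv) Fix $j$, and let $t_1<t_2<\dots$ be its events from $k$ on. For large $T$, fairness makes them almost surely finite. For $T<a\le2T$, let $M_a=\sum_{s=a-T+1}^aG(t_s)^{-1}\zeta(t_s)$. At an event of resource $j$, the conditional mean of $\norm\zeta^2$ is
\[
(1-\beta^j)^2\Big(1-\frac1n\Big)\sum_i\lambda_i^j(1-\lambda_i^j)x_i^2\ge c .
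\]
Orthogonality of martingale increments gives $\E\norm{M_a}^2\ge cT$, while $\norm{M_a}\le CT$ always. The event $\mathcal G=\mathcal G_{k+2N}$ has probability at least $1-Ce^{-cT}$. By \eqref{eq:mart}, for large $T$,
\[
\E\big[\mathbf 1_{\mathcal G}\norm{y^j(t_a+1)-z^j(t_a+1)}^2\big]\ge c/T .
\]
Put $Y=\sum_{l=k}^{k+2N}\norm{y(l)-x^*}^2$. On $\mathcal G$ we have $\sum_a\norm{y^j(t_a+1)-x^{*j}}^2\le Y$. We also have $\norm{z^j(t_a+1)-x^{*j}}^2\le CY/T$ there, because $P$ is Lipschitz and fixes $x^*$. Summing over $a$ gives $\E Y\ge c$.

(v) Start the chain from $\pi^T$. The first two claims follow from (ii) and (iv). Stationarity of $x_{a+1}^j$ means that $\E[q_j(y)(x_a^j-x_{a+1}^j)]=0$, so $\E[q_j(y)y^j]=\E[q_j(y)x_0^j]$.

Next take expectations in \eqref{eq:poisson}. The right side has mean $O(1/T)$, since $G(t)^{-1}(x(t)-\mathbf e/n)$ is stationary and $G^{-1}$ has increments $O(1/T)$. Hence $\E[q_j(y)(y^j-P^j(y))]=O(1/T)$. Replacing $q_j(y)$ by $q_j(x^*)$ causes an error $O(\E\norm{y-x^*}^2)=O(1/T)$. Taylor expansion at $x^*$ likewise gives $\E P(y)=P(\bar y_T)+O(1/T)$. Thus $\norm{\bar y_T-P(\bar y_T)}\le C/T$. Applying \eqref{eq:res2} to $z=P(\bar y_T)$ completes the proof.
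\end{proof}

\section{Failure of the gradient rule}
We construct costs for which the gradient rule sustains a rotation of the averages far from the optimum. Let $n=2$, $m=6$ and $\beta^j=\Gamma^j=1/2$, and use the Markov schedule with $q_j=1/6$.

Label the resources by pairs $(i,j)$ with $i\in\{1,2\}$ and $j\in\mathbb Z_3$, and let $i'=3-i$. Let $u_{ij}$ be the average share of agent $i$ in resource $(i,j)$. The variables of $f_i$ are then $u_{ij}$ and $1-u_{i'j}$ for $j\in\mathbb Z_3$. We use small parameters
\[
1\gg\gamma\gg\ell\gg\delta\gg\kappa\gg\eta>0,
\]
each chosen sufficiently small in terms of the preceding ones. Constants in $O(\cdot)$ are absolute in this section. For $\nu\in\mathbb Z_3$, define
\begin{gather*}
g_\nu^i=\sum_j\big[A_{j-\nu}u_{ij}^2+B_{j-\nu}(1-u_{i'j})^2\big],\qquad
g_*^i=\tfrac14+\eta\sum_j\big[99u_{ij}^2+(1-u_{i'j})^2\big],\\
(A_0,B_0)=(\tfrac45,\tfrac15),\qquad(A_1,B_1)=(\delta^2,\delta),\qquad(A_2,B_2)=(\delta^2,\delta^3).
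\end{gather*}

We combine these with the standard smoothed maximum $M_\delta(t_1,\dots,t_d)=\E\max_\nu(t_\nu+\delta U_\nu)$. The $U_\nu$ are independent, with a common smooth even density supported in $[-\frac12,\frac12]$. The function $M_\delta$ is smooth and convex. Its partial derivatives, called \emph{weights}, are non-negative and sum to one. An argument at least $\delta$ below the largest has no influence and is called \emph{inactive}. If only one argument is active, $M_\delta$ equals it. If two are active, the weight of each is a non-decreasing function of its lead over the other. Set
\begin{equation}\label{eq:costs}
f_i=M_\eta\big(M_\delta(g_0^i,g_1^i,g_2^i),\,g_*^i\big).
\end{equation}
These costs are smooth, strongly convex, and strictly increasing in each variable on $[0,1]^6$. Each back-off probability is a convex combination of the corresponding quadratic coefficients, with smooth weights. The gradient rule is therefore admissible.

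On $E=\{\max u_{ij}\le1/5\}$ we have $g_\nu^i<0.24$, so only $g_*^i$ is active there. The Lagrange conditions then show that the optimum is $u_{ij}^*=1/100$.

The \emph{reduced rule} is the gradient rule of the costs $M_\delta(g_0^i,g_1^i,g_2^i)$. It does not depend on $\eta$. Let $R$ be its map $P$, written in the coordinates $u$. If only $g_\nu^i$ is active for both agents, then $R(u)$ is the vector $v_\nu$ with entries $B_{j-\nu}/(A_{j-\nu}+B_{j-\nu})$. Up to $O(\delta)$, these entries are $1/5$, $1$ and $0$ for $j=\nu$, $\nu+1$ and $\nu+2$. On the diagonal $u_{1j}=u_{2j}=u_j$,
\[
g_\nu^i=\varphi(u_\nu)+O(\delta),\qquad\varphi(u)=(u-\tfrac15)^2+\tfrac4{25}.
\]

For a measurable path $p(s)\in[0,1]^6$, write $\tilde u(s)=\int_{s-1}^sp$ and $\Delta_j=p_{1j}-p_{2j}$. Let $\tau=0.53$ and $h=5/9$. We call $t$ a \emph{$\nu$-time} if
\begin{gather*}
p=v_{\nu-1}\text{ on }[t+\tau-1,t-\ell),\qquad p=v_\nu\text{ on }[t,t+\tau),\\
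|\Delta_\nu-\Delta_{\nu+1}|\le1\text{ on }[t-\ell,t).
\end{gather*}

\begin{lem}[Rotation]\label{lem:rot}
Let $t$ be a $\nu$-time. Suppose that $p(s)=R(u(s))$ and $\norm{u(s)-\tilde u(s)}\le\kappa$ on $[t+\tau,t+2]$. Then there is a $(\nu+1)$-time $t'=t+h+O(\ell)$. On $[t+\tau,t'+\tau]$ we have $u(s)\notin E$, and $\max_\mu g_\mu^i(u(s))>0.27$ for both agents.
\end{lem}

\begin{proof}
Assume $t=0$ and $\nu=0$.

\emph{A reference path.} Consider the input equal to $v_{-1}$ before $0$, to $v_0$ on $[0,h)$, and to $v_1$ afterwards, with $\delta=0$. Its moving average lies on the diagonal. For $\tau\le s\le h$ it is
\begin{equation}\label{eq:ref}
(u_0,u_1,u_2)=\big(1-\tfrac45s,\ s,\ \tfrac15(1-s)\big).
\end{equation}
For $s=h+r$ with $0\le r\le0.54$, and $r'=\min\{r,4/9\}$, it is
\begin{align*}
u_0&=\tfrac49-r'+\tfrac15\min\{h,1-r\}\le h-r',\\
u_1&=\min\{h,1-r\}+\tfrac15r\ge h,\\
u_2&=\tfrac15(\tfrac49-r')+r\le0.54 .
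\end{align*}
Thus the largest $\varphi(u_\mu)$ is always at least $\varphi(h)>0.28$. Index $0$ leads by a fixed multiple of $\gamma$ on $[\tau,h-\gamma]$, and index $1$ does so on $[h+\gamma,h+0.54]$.

As long as $p$ agrees with the reference input up to $O(\delta)$ outside a set of length $O(\ell)$, both $\tilde u$ and $u$ are within $O(\ell)$ of the reference average. Since $\tilde u$ is Lipschitz and $\kappa\ll\ell\ll\gamma$, a first-exit argument gives $p=v_0$ on $[0,h-\gamma]$.

\emph{The speed of the switch.} On $I=[h-\gamma,h+\gamma]$ we have $p(s-1)=v_{-1}$, and $\tilde u$ is within $O(\gamma)$ of the diagonal point $(h,h,4/45)$. In particular, index $2$ is inactive. Let $D_i=(g_1^i-g_0^i)(\tilde u)$. Up to $O(\gamma)$, its partial derivatives in $u_{i1},u_{i'1},u_{i0},u_{i'0}$ are
\begin{equation}\label{eq:partials}
\tfrac89,\quad-\tfrac8{45},\quad-\tfrac89,\quad\tfrac8{45},
\end{equation}
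and the other two vanish. We choose $\kappa$ so small that $R(u)=R(\tilde u)+O(\gamma)$. Then, almost everywhere on $I$,
\[
D_i'=\tfrac8{45}(5\omega_i-\omega_{i'})+O(\gamma),\qquad\omega_i=1+R_{i1}(\tilde u)-R_{i0}(\tilde u).
\]

Let $\theta_i$ be the weight that agent $i$ gives to index $1$. Put $A_j(\theta)=(1-\theta)A_j+\theta A_{j-1}$, and define $B_j(\theta)$ likewise. Then $R_{ij}/(1-R_{ij})=B_j(\theta_{i'})/A_j(\theta_i)$. Both $A_j(\theta)$ and $B_j(\theta)$ are non-decreasing for $j=1,2$ and decreasing for $j=0$. Moreover, $B_1(\theta)/A_1(\theta)\ge\frac14\ge B_0(\theta)/A_0(\theta)$. If $D_i\le D_{i'}$, then $\theta_i\le\theta_{i'}$, and therefore
\begin{equation}\label{eq:order}
R_{i1}\ge\max\{R_{i'1},\tfrac15\},\qquad R_{i2}\ge R_{i'2},\qquad R_{i0}\le\min\{R_{i'0},\tfrac15\}.
\end{equation}
Hence $\omega_i\ge\max\{\omega_{i'},1\}$. If also $D_i\le-\delta$, then $\theta_i=0$ and $\omega_i\ge\frac95-\delta$. It follows that $\min_iD_i$ increases at rate at least $\frac{32}{45}-O(\gamma)$ on all of $I$. While it is below $-\delta$, the rate is at least $\frac{32}{25}-O(\gamma)$.

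\emph{The duration of the switch.} Let $s_1$ be the first time in $I$ at which $\max_iD_i=-2\delta$. Until then $p=v_0$, so \eqref{eq:ref} remains valid up to $O(\ell)$. This shows that $s_1$ exists and equals $h+O(\ell)$. At that time the differences $W_j=\tilde u_{1j}-\tilde u_{2j}=\int_{-\ell}^0\Delta_j$ satisfy $|W_j|\le\ell$ and $|W_1-W_0|\le\ell$. Since $D_1=D_2$ on the diagonal, \eqref{eq:partials} gives
\[
|D_1(s_1)-D_2(s_1)|\le\tfrac{16}{15}|W_1-W_0|+O(\gamma\ell)\le\big(\tfrac{16}{15}+O(\gamma)\big)\ell .
\]
As $\frac{16}{15}\cdot\frac{25}{32}=\frac56$, the time $t'$ at which $\min_iD_i=2\delta$ satisfies
\[
t'-s_1\le\big(\tfrac56+O(\gamma)\big)\ell+O(\delta)<\ell .
\]
We have $p=v_1$ on $[t',h+\gamma]$, and comparison with the reference path extends this up to $h+0.54$. During the switch, \eqref{eq:order} applied at $u(s)$ gives $\Delta_1\Delta_2\ge0$, so $|\Delta_1-\Delta_2|\le1$. Thus $t'$ is a $1$-time. The remaining claims hold because $u$ stays within $O(\ell)$ of the reference average.
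\end{proof}

\begin{thm}[The invariant measure can avoid the optimum]\label{th:counter}
For the costs \eqref{eq:costs}, the gradient rule, and all large $T$,
\[
\pi^T\big(\norm{y-x^*}_\infty\le\tfrac16\big)\le e^{-cT},\qquad\norm{\E_{\pi^T}y-x^*}_\infty\ge\tfrac1{50}.
\]
\end{thm}

\begin{proof}
Measure time by $s=k/(6T)$, and let $u(s)$ be the piecewise constant path of window averages. Start from any state with $u(0)\in E$.

\emph{Steering.} Since $\varphi(1/2)=1/4$ and $\varphi'(1/2)=3/5$, there is a $t_*=\frac12+O(\delta)$ at which $g_0^i(tv_{-1})$ crosses $1/4$ with slope at least $1/2$. Let $t_1=t_*+\sqrt\eta$ and $s_0=2+t_1$. Define $p=0$ on $[0,2)$ and $p=v_{-1}$ on $[2,s_0)$.

A response by exactly one agent maps a share $x$ to $\frac34x$ or to $\frac34x+\frac14$. The ranges of these maps cover $[0,1]$. Hence any target can be reached to within $\eta$ in a number of events depending only on $\eta$, and it is then kept as long as nobody responds. For every resource, prescribe such responses at times $0$ and $2$, with targets given by $p$, and no other responses before $s_0$.

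For large $T$, with probability at least $1/2$, every resource has $(s'-s\pm\eta)T$ events in every $[s,s']\subset[0,s_0]$. For such a schedule, the prescribed responses give $\max u_{ij}\le\frac15+O(\eta)$ on $[0,2]$, and $u(2+t)=tv_{-1}+O(\eta)$ for $0\le t\le t_1$. Until time $2+t_*-\sqrt\eta$, only $g_*^i$ is active, so all back-off probabilities are at most $99\eta$. During the remaining $O(\sqrt\eta\,T)$ events they are at most $4/5$. The steering therefore succeeds with probability at least $c_\eta e^{-C_0\sqrt\eta\,T}$, where $C_0$ is absolute and $c_\eta>0$ does not depend on $T$.

\emph{Free motion.} From $s_0$ on, run the reduced rule and put $p(s)=R(u(s))$. Fix $r>0$ and an interval of length $2$ after $s_0$. By Lemma~\ref{lem:avg} and Azuma's inequality, with probability at least $1-Ce^{-cTr^2}$ the following hold for every resource and every subinterval $[s,s']$:
\begin{itemize}
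\item the number of its events is $(s'-s\pm r)T$;
\item the sum of the entries it creates is within $rT$ of its coordinate of $T\int_s^{s'}p$.
\end{itemize}
The constants do not depend on $\eta$. Where these bounds hold, $u=\tilde u+O(r+\eta)$; the term $\eta$ accounts for the steered entries.

Use $r=\eta$ on $[s_0,s_0+2]$, and use a small fixed multiple of $\kappa$ on the intervals $[s_0+a,s_0+a+2]$, $a\in\mathbb N$. A union bound gives a constant $c_0>0$, \emph{independent of $\eta$}, such that for large $T$, with probability at least $1/2$,
\[
u=\tilde u+O(\eta)\text{ on }[s_0,s_0+1],\qquad\norm{u-\tilde u}\le\kappa\text{ on }[s_0,e^{c_0T}].
\]

On this event, as long as $p=v_0$ and $t\le\tau$, we have $\tilde u(s_0+t)=\min\{t_1,1-t\}v_{-1}+tv_0$. Up to $O(\delta)$, its coordinates are
\[
u_0=\min\{\tfrac12,1-t\}+\tfrac t5,\qquad u_1=t,\qquad u_2\le\tfrac1{10}.
\]
Index $0$ leads by an absolute constant, so $p=v_0$ persists until $s_0+\tau$, and $s_0$ is a $0$-time. The value $g_0^i(\tilde u)$ increases while $t\le1-t_1$ and exceeds $0.28$ afterwards. Hence $g_0^i(u)\ge\frac14+\frac14\sqrt\eta$ on $[s_0,s_0+\tau]$, and $g_*^i$ is inactive there.

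Repeated use of Lemma~\ref{lem:rot} now keeps $u$ outside $E$, and $g_*^i$ inactive, from time $s_0+\tau<4$ until time $e^{c_0T}-2$. The full and reduced rules agree along these paths, so they give them the same probability.

\emph{Stationarity.} Let $K_0=24T$ and $K_1=\lfloor e^{c_0T}\rfloor$, and start the chain from $\pi^T$. Let $\mathcal H_k$ be the event that $u\in E$ at event $k$ and $u\notin E$ at all events from $k+K_0$ to $k+K_1$. We have shown that
\[
\Pp(\mathcal H_k)\ge\tfrac12c_\eta e^{-C_0\sqrt\eta\,T}\,\pi^T(E).
\]
As $k$ runs through the multiples of $K_0$ in $[0,K_1]$, these events are disjoint. Therefore
\[
\pi^T(E)\le\frac{2K_0}{c_\eta K_1}\,e^{C_0\sqrt\eta\,T}.
\]
Choosing $\eta$ with $C_0\sqrt\eta<c_0/2$ proves the first claim. It also gives $\E_{\pi^T}\sum_{i,j}u_{ij}\ge\frac15-o(1)$. Some coordinate thus has mean at least $\frac1{30}-o(1)$, whereas its optimal value is $\frac1{100}$.
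\end{proof}

The main theorem of \cite{Alam2020} also asks for strictly increasing back-off probabilities. The costs \eqref{eq:costs} are convex in the squares of their variables, so $\lambda_i^j$ is non-decreasing in $y_i^j$. Adding $\eta^2\sum_j(y_i^j)^3$ to the full and reduced costs makes it strictly increasing. This moves $x^*$ and the reduced map by $O(\eta)$, which the error terms above absorb. Theorem~\ref{th:counter} therefore holds under that hypothesis as well.

\section{Conclusion}
Unique ergodicity does not make finite-averaging AIMD near-optimal. With the gradient rule and coupled costs, the ergodic limit can stay a fixed distance from the optimum however large the window is. The exponential rule removes this failure and, for strongly convex costs, has long-run excess cost of exact order $1/T$ under every fair schedule. The gradient rule has the same guarantee for separable or weakly coupled costs.

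Our counterexample uses six resources and a Markov schedule. We leave open whether one exists for two resources, or for schedules (b) and (c). We also do not prove uniqueness of an invariant measure for schedule (b); parts (i)--(iv) of Theorem~\ref{th:main} hold there without it.

\end{document}
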